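# Tight Bounds for Regression with $\ell_\infty$ Guarantee from Fewer Rows than Unknowns

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A\in\mathbb R^{n\times d}$ have singular values in $[1/\kappa,1]$, let $b\in\mathbb R^n$, and let $x^*$ minimize $\|Ax-b\|_2$. We ask how small an oblivious sketch $(SA,Sb)$ can be if it must yield a vector $x'$ with
$$\|x'-x^*\|_\infty\le \eta\cdot\kappa\cdot\|b\|_2 .$$
The sketches previously used for an $\ell_\infty$ guarantee are subspace embeddings, so they have at least $d$ rows. We show that the Oblivious Coordinate-wise Embedding (OCE) property alone gives this guarantee with polynomially fewer rows, and we determine how many are needed.

Put $\mathcal E_k=(1+\frac1\kappa)(\frac{\kappa-1}{\kappa+1})^k$. For fixed $\kappa>1$, $k\ge2$ and $\mathcal E_k<\eta<\mathcal E_{k-1}$, the optimal row count is $\Theta(d^{1-1/k})$ if $\eta>\mathcal E_{k-1}/2$, and $\Theta(d^{1-1/k}\log^{1/k}d)$ if $\eta<\mathcal E_{k-1}/2$. The size of our sketch is optimal up to a constant among all linear sketches, and up to the word size among all one-pass streaming algorithms. The lower bounds come from a strong data processing inequality for partially known rotations.

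## 1 Introduction

Sketching replaces a least squares instance $(A,b)$ by $(SA,Sb)$, where $S\in\mathbb R^{m\times n}$ is drawn without looking at the data. Price, Song and Woodruff [PSW17] showed that, for suitable $S$, the minimizer $x'$ of $\|SAx-Sb\|_2$ is accurate in every coordinate:
$$\|x'-x^*\|_\infty\le\frac{\epsilon}{\sqrt d}\cdot\|Ax^*-b\|_2\cdot\|A^\dagger\|. \tag{1}$$
Song, Ye, Yin and Zhang [SYYZ23] proposed deriving Eq. (1) from two properties of $S$. The first is Oblivious Subspace Embedding (OSE). The second is OCE [SY21], which says that $S$ preserves the inner product of two fixed unit vectors up to $\beta/\sqrt m$.

These properties have very different costs. OCE is useful with polylogarithmically many rows, whereas OSE forces $m\ge d$, and then $SA$ is at least as large as $A^\top A$. This suggests a question:

*What $\ell_\infty$ guarantee does OCE give without OSE, when the sketch has fewer rows than there are unknowns?*

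For $m<d$, the error cannot be proportional to the residual, since consistent systems would then have to be solved exactly. We therefore replace $\|Ax^*-b\|_2$ by $\|b\|_2$. As in Chebyshev iteration, we also assume a known interval containing the singular values of $A$, scaled to be $[1/\kappa,1]$. The goal becomes
$$\|x'-x^*\|_\infty\le\eta\cdot\kappa\cdot\|b\|_2. \tag{2}$$
This is the regression analogue of finding heavy hitters. The output $x'=0$ achieves $\eta=1$.

We show that, for every fixed $\kappa$ and $\eta>0$, Eq. (2) can be met with $d^{1-\Omega(1)}$ rows. The exponent is a step function of $\eta$, with jumps at
$$\mathcal E_k:=\Big(1+\frac1\kappa\Big)\Big(\frac{\kappa-1}{\kappa+1}\Big)^k,\qquad k\ge1 .$$

Our algorithm evaluates a polynomial approximation of $A^\dagger b$, using a fresh OCE for each multiplication. This idea has precedents. Li, Nguyen and Woodruff [LNW14] multiply independent sketches to estimate even Schatten norms, and [LW16] prove a matching bound for linear sketches. The closest work is by Kong and Valiant [KV18]. They use polynomial approximation to estimate the noise variance of a linear model from $o(d)$ random samples, and the quantity $d^{k-1}/m^k$ that governs our error appears there too. They also prove sample lower bounds. Lu [Lu26] studies one linear functional of the coefficient vector when the sample size is a constant fraction of $d$. These works estimate a scalar, while we recover all of $x^*$ on worst-case inputs and locate each jump exactly.

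Our main contribution is the lower bound. It applies to arbitrary linear measurements and to arbitrary streaming algorithms, which sample lower bounds do not address. The streaming bound of Clarkson and Woodruff [CW09] is quadratic in $d$, but it concerns relative error in the residual and does not apply to Eq. (2).

We hide a coordinate vector behind a chain of random $r\times r$ rotations. We then prove that a rotation about which $N\ge r$ bits are remembered passes on only an $O(N/r^2)$ fraction of the information in its input. Hypercontractivity was used for streaming lower bounds in [VY11], on the sphere for communication lower bounds by Klartag and Regev [KR11], and on compact groups in [EKLM24]. To control spherical harmonics of all degrees at once, we use the sharp Hardy–Littlewood–Sobolev inequality.

**Theorem 1.1 (Tight bounds below $d$ rows).** *Fix $\kappa>1$, an integer $k\ge2$, and $\eta\in(\mathcal E_k,\mathcal E_{k-1})$ with $\eta\ne\mathcal E_{k-1}/2$. Let*
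$$m_*:=\begin{cases}d^{1-1/k}&\text{if }\eta>\mathcal E_{k-1}/2,\\ d^{1-1/k}\log^{1/k}d&\text{if }\eta<\mathcal E_{k-1}/2.\end{cases}$$
*Consider achieving Eq. (2) with probability $0.9$ for every $b$ and every $A\in\mathbb R^{n\times d}$ with singular values in $[1/\kappa,1]$. For all large $d$ and all $n\ge d$, the following hold, with constants depending only on $\kappa$ and $\eta$.*

1. *A random sign matrix with $m=O(m_*)$ rows suffices. So does a stack of $k$ independent SRHTs with $m=O(d^{1-1/k}\log^{3/k}n+\log^3n)$ rows. In both cases decoding takes $O(md)$ time.*
2. *Every linear sketch needs $\Omega(d\,m_*)$ measurements of $A$. In particular, every oblivious $S$ needs $\Omega(m_*)$ rows, whatever the decoder.*
3. *Every one-pass streaming algorithm needs $\Omega(d\,m_*)$ bits.*

**Remark 1.2.** For $\kappa=2$, the first steps are as follows.

| $\eta$ | $(\frac14,\frac12)$ | $(\frac16,\frac14)$ | $(\frac1{12},\frac16)$ | $(\frac1{18},\frac1{12})$ |
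|---|---|---|---|---|
| Optimal rows | $\sqrt d$ | $\sqrt{d\log d}$ | $d^{2/3}$ | $d^{2/3}\log^{1/3}d$ |

For $\eta>\mathcal E_1=1-1/\kappa$, Theorem 3.4 needs only $O(\log d)$ rows. If $n=\mathrm{poly}(d)$ and the entries are fixed-point numbers with $O(\log d)$ bits, the sign sketch occupies $O(d\,m_*\log d)$ bits. Part 3 is therefore tight up to the word size.

**Roadmap.** Section 2 fixes the models and collects tools. Section 3 gives the algorithm. Section 4 proves the data processing inequality, and Section 5 constructs the hard instance. Section 6 proves Theorem 1.1, and Section 7 concludes.

## 2 Preliminary

Logarithms are natural, $\|\cdot\|$ is the spectral norm, and $(a)_t:=a(a+1)\cdots(a+t-1)$, with $(a)_0=1$. We set
$$c_\pm:=\frac{1\pm1/\kappa}{2},\qquad \rho:=\frac{c_-}{c_+}=\frac{\kappa-1}{\kappa+1}.$$
Then $c_+^2-c_-^2=1/\kappa$ and $\kappa\mathcal E_k=(\kappa+1)\rho^k$.

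For $r\ge3$, the sphere $\mathbb S^{r-1}$ and the group $SO(r)$ carry their uniform probability measures. All densities, integrals and $L^p$ norms refer to these measures. If $X$ has density $f$, we write $\mathrm{KL}(X)=\mathrm{KL}(f):=\int f\log f$. If $X$ has no density, $\mathrm{KL}(X):=\infty$. Mutual information is denoted by $I(\cdot\,;\cdot)$.

### 2.1 Models and coordinate-wise embedding

**Definition 2.1 (Models).** A *linear sketch with $s$ measurements* draws $s$ real linear functionals of $A$, independently of the input. Its decoder sees the functionals, their exact values, and all of $b$.

A *streaming algorithm with $s$ bits* reads the entries of $A$ and $b$ once, with their positions, in an adversarial order. It keeps $s$ bits between entries. For the lower bound, all entries are multiples of $d^{-2}$.

In both models, randomness and computation are free.

**Definition 2.2 (OCE, [SY21]).** A random $S\in\mathbb R^{m\times n}$ is an $(\alpha,\beta,\delta)$-OCE if, for all fixed unit vectors $g,h$, the error $Z=g^\top(S^\top S-I)h$ satisfies
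$$\mathbb E[Z]=0,\qquad \mathbb E[Z^2]\le\alpha/m,\qquad \Pr[|Z|>\beta/\sqrt m]\le\delta .$$

### 2.2 Sketching matrices

A *sign matrix* has independent uniform entries in $\{\pm1/\sqrt m\}$. The *subsampled randomized Hadamard transform* (SRHT) is $\frac1{\sqrt m}PHD$. Here $D$ is a diagonal matrix of random signs, $H$ is the $\pm1$ Hadamard matrix, and $P$ samples $m$ rows independently and uniformly. We pad $n$ to a power of two. Applying an SRHT to $A$ takes $O(nd\log n+md)$ time.

**Lemma 2.3 (cf. [SY21, SYYZ23]).** *Let $\delta\le0.1$. A sign matrix with $m\ge\log(1/\delta)$ rows is a $(2,O(\sqrt{\log(1/\delta)}),\delta)$-OCE. An SRHT is a $(2,O(\log^{1.5}(n/\delta)),\delta)$-OCE.*

A proof is included in Appendix A.

### 2.3 Probability tools

**Lemma 2.4 (Standard facts, [DS01, CT06]).**

1. *If $G\in\mathbb R^{r\times r}$ has independent $\mathcal N(0,1/r)$ entries, then $\Pr[\|G\|>3]\le e^{-r/2}$.*
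2. *If $X\in\mathbb R^s$ has $\mathbb E[XX^\top]=I$ and $Z$ is an independent standard Gaussian vector, then $I(X;X+\tau Z)\le\frac s2\log(1+\tau^{-2})$.*
3. *Suppose an event has probability at least $0.8$ under $P$ and at most $p_0\le1/2$ under $Q$. Then the relative entropy of $P$ with respect to $Q$ is at least $0.8\log(1/p_0)-0.51\ge0.06\log(1/p_0)$.*

Let $\ell:=r-1$, and let $\mathcal H_t$ be the space of spherical harmonics of degree $t$ on $\mathbb S^{\ell}$. It satisfies $\dim\mathcal H_t\ge(\ell)_t/t!$. We write $W_t(f)$ for the squared $L^2$ norm of the projection of $f$ onto $\mathcal H_t$. For functions $\phi,\psi$ on the sphere, define
$$(T_\phi\psi)(R):=\int\psi(R^\top w)\,\phi(w)\,dw,\qquad R\in SO(r).$$
If $\phi$ and $\psi$ are probability densities, so is $T_\phi\psi$. The spaces $\mathcal H_t$ are inequivalent, absolutely irreducible representations of $SO(r)$, which gives the next identity.

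**Lemma 2.5 (Schur orthogonality).** *For $\phi,\psi\in L^2(\mathbb S^\ell)$,*
$$\|T_\phi\psi\|_2^2=\sum_{t\ge0}\frac{W_t(\phi)W_t(\psi)}{\dim\mathcal H_t}.$$

**Lemma 2.6 (Sharp Hardy–Littlewood–Sobolev inequality [Lie83], in the spectral form of [Bec93]).** *Let $0<a\le\ell/2$ and $1-1/p=a/\ell$. For every $f\in L^2(\mathbb S^\ell)$,*
$$\sum_{t\ge0}\frac{(a)_t}{(\ell-a)_t}W_t(f)\le\|f\|_p^2 .$$

**Lemma 2.7 (Entropy of columns, cf. [CLL04, BCLM11]).** *Every random $O\in SO(r)$ satisfies $\sum_{i=1}^r\mathrm{KL}(Oe_i)\le2\,\mathrm{KL}(O)$.*

The short heat-flow proof is recalled in Appendix B.

## 3 $\ell_\infty$ guarantee from OCE alone

We start with the best odd polynomial approximation of $1/\sigma$, which is known in closed form [Pri07, SNW+25]. We only need its error bound.

**Lemma 3.1.** *For every $k\ge1$, there is a polynomial $p_k$ of degree at most $k-1$, depending only on $k$ and $\kappa$, such that $x^{(k)}:=p_k(A^\top A)A^\top b$ satisfies*
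$$\|x^{(k)}-x^*\|_2\le\mathcal E_k\cdot\kappa\cdot\|b\|_2 .$$

*Proof.* Let $\mathsf T_j$ be the Chebyshev polynomials, and define
$$Q(\lambda):=c_+\mathsf T_k(z)-c_-\mathsf T_{k-1}(z),\qquad z:=\frac{c_+^2+c_-^2-\lambda}{2c_+c_-}.$$
If $\lambda=\sigma^2$ with $\sigma\in[1/\kappa,1]$, then $z=\cos\varphi$ for a real $\varphi$. Hence
$$|Q(\sigma^2)|=\big|\mathrm{Re}\big[e^{ik\varphi}(c_+-c_-e^{-i\varphi})\big]\big|\le|c_+-c_-e^{-i\varphi}|=\sigma .$$
At $\lambda=0$ we have $z=(\rho+\rho^{-1})/2$ and $\mathsf T_j(z)=(\rho^j+\rho^{-j})/2$. Therefore
$$Q(0)=\tfrac12c_+(1-\rho^2)\rho^{-k}=1/(\kappa\mathcal E_k).$$
Define $p_k$ by $1-\lambda p_k(\lambda)=Q(\lambda)/Q(0)$. Then $|1/\sigma-\sigma p_k(\sigma^2)|\le\kappa\mathcal E_k$ on $[1/\kappa,1]$, and the SVD of $A$ gives the claim. ∎

Write $p_k(\lambda)=\sum_{j=1}^k\gamma_j\lambda^{j-1}$. Given independent sketches $S_1,\dots,S_k$, the decoder computes
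$$y_1:=(S_1A)^\top S_1b,\qquad y_j:=(S_jA)^\top(S_jA)\,y_{j-1},\qquad \widehat x^{(k)}:=\sum_{j=1}^k\gamma_jy_j .$$

**Lemma 3.2 (Core lemma).** *For $k\ge1$ and $\xi>0$, there is $K=K(\kappa,k,\xi)$ with the following property. Let $S_1,\dots,S_k$ be independent $(\alpha,\beta,\delta)$-OCEs, each with*
$$m_0\ge K\big(\beta^2+(\alpha d)^{1-1/k}\beta^{2/k}\big)$$
*rows. For every fixed $J\subseteq[d]$, with probability at least $0.98-k^2|J|\delta$,*
$$\max_{i\in J}|\widehat x^{(k)}_i-x^{(k)}_i|\le\xi\cdot\kappa\cdot\|b\|_2 .$$

*Proof.* Put $\Sigma:=A^\top A$, $h_1:=b$, $h_{l+1}:=Ay_l$, and $w_l:=A^\top(S_l^\top S_l-I)h_l$. Since $y_l=A^\top h_l+w_l$, induction gives
$$y_j-\Sigma^{j-1}A^\top b=\sum_{l=1}^j\Sigma^{j-l}w_l. \tag{3}$$

The vector $h_l$ is independent of $S_l$. Condition on $S_1,\dots,S_{l-1}$ and sum the second moment bound over the columns of $A$. This gives $\mathbb E\|w_l\|_2^2\le(\alpha d/m_0)\|h_l\|_2^2$. By Markov's inequality, with probability at least $0.98$, every $l\in[k]$ satisfies
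$$\|h_{l+1}\|_2\le\|h_l\|_2+\|w_l\|_2\le\big(1+\sqrt{50k\alpha d/m_0}\big)\|h_l\|_2. \tag{4}$$

Next apply the tail bound to $h_l$ and $A\Sigma^te_i$, for all $i\in J$, $l\in[k]$ and $0\le t<k$. Except with probability $k^2|J|\delta$,
$$|e_i^\top\Sigma^tw_l|\le\frac{\beta}{\sqrt{m_0}}\|h_l\|_2. \tag{5}$$
On these events, every $i\in J$ satisfies
$$\begin{aligned}|\widehat x_i^{(k)}-x_i^{(k)}|&\le\Big(\sum_j|\gamma_j|\Big)\frac{\beta}{\sqrt{m_0}}\sum_{l=1}^k\|h_l\|_2\\&\le C(\kappa,k)\,\frac{\beta}{\sqrt{m_0}}\max\Big\{1,\frac{\alpha d}{m_0}\Big\}^{(k-1)/2}\|b\|_2\\&\le\xi\kappa\|b\|_2,\end{aligned}$$
where the first step uses Eqs. (3) and (5), the second uses Eq. (4), and the last holds for large enough $K$. ∎

**Remark 3.3.** OCE only concerns vectors that are independent of the sketch, which is why each multiplication gets a fresh one. The proof of [SYYZ23, Lemma 3.1] applies OCE to a vector that depends on $S$. We do not use that lemma or its consequences.

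**Theorem 3.4.** *Let $k\ge1$ and $\eta>\mathcal E_k$. Eq. (2) can be achieved with probability $0.97$ using $O(d^{1-1/k}\log^{1/k}d)$ rows of a sign matrix. It can also be achieved using $k$ SRHTs with $O(d^{1-1/k}\log^{3/k}n+\log^3n)$ rows in total.*

*Proof.* Output $\widehat x^{(k)}$. Apply Lemmas 2.3, 3.1 and 3.2 with $J=[d]$, $\xi=\eta-\mathcal E_k$ and $\delta=0.01/(k^2d)$. ∎

### 3.1 Removing the logarithm

Lemma 3.1 bounds the error in $\ell_2$, so only a constant number of coordinates of $x^{(k-1)}$ need correcting. If we cap the size of each correction, we can avoid the union bound over the other coordinates.

**Theorem 3.5.** *Let $k\ge2$ and $\eta>\max\{\mathcal E_k,\mathcal E_{k-1}/2\}$. Then $O(d^{1-1/k})$ rows of a sign matrix achieve Eq. (2) with probability $0.9$.*

*Proof.* Let $3\xi:=\eta-\max\{\mathcal E_k,\mathcal E_{k-1}/2\}$. The decoder below is homogeneous in $b$, so we may assume $\kappa\|b\|_2=1$. The set
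$$J:=\{i:|x_i^{(k-1)}-x_i^*|>\xi\}$$
is deterministic, and $|J|\le\xi^{-2}$ by Lemma 3.1. The decoder does not need to know it.

From disjoint groups of rows we compute three quantities. Each stated bound holds with probability at least $0.97$.

- The vector $y:=\widehat x^{(k-1)}$ satisfies $\|y-x^{(k-1)}\|_\infty\le\xi$. By Lemma 3.2, this takes $O(d^{1-1/(k-1)}\log^{1/(k-1)}d)=O(d^{1-1/k})$ rows.
- The vector $z:=\widehat x^{(k)}$ satisfies $|z_i-x_i^{(k)}|\le\xi$ for $i\in J$. Here $\delta=0.01\xi^2/k^2$ is constant, so this takes $O(d^{1-1/k})$ rows.
- The number $\tau:=\frac12\kappa\mathcal E_{k-1}\|S_0b\|_2$ satisfies $|\tau-\mathcal E_{k-1}/2|\le\xi$. By Chebyshev's inequality, a sign matrix $S_0$ with $O(1)$ rows suffices.

Let $x_i'$ be the point of $[y_i-\tau,y_i+\tau]$ nearest to $z_i$. For $i\notin J$,
$$|x_i'-x_i^*|\le\tau+2\xi\le\mathcal E_{k-1}/2+3\xi\le\eta .$$
For $i\in J$,
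$$x_i'-x_i^*\le\max\{z_i,\,y_i-\tau\}-x_i^*\le\max\{\mathcal E_k+\xi,\ \mathcal E_{k-1}/2+2\xi\}\le\eta,$$
where the first step uses the definition of $x_i'$ and the second uses Lemma 3.1. The bound on $x_i^*-x_i'$ is symmetric. ∎

## 4 Information through partially known rotations

### 4.1 A strong data processing inequality

**Lemma 4.1.** *Let $\phi,\psi$ be probability densities on $\mathbb S^\ell$ with finite $\mathrm{KL}$. Then*
$$\mathrm{KL}(T_\phi\psi)\le\frac{24\,(\mathrm{KL}(\phi)+2)}{\ell}\cdot\mathrm{KL}(\psi).$$

*Proof.* We first assume $\phi\le e^h$ for an integer $h\ge1$, and prove
$$\mathrm{KL}(T_\phi\psi)\le\frac{12h}{\ell}\,\mathrm{KL}(\psi). \tag{6}$$
Jensen's inequality gives $\mathrm{KL}(T_\phi\psi)\le\mathrm{KL}(\psi)$, so we may assume $12h<\ell$.

**Step 1: harmonic weights of $\phi$.** We claim that
$$W_t(\phi)\le(6h)_t/t!\qquad\text{for all }t\ge0. \tag{7}$$
Both sides equal $1$ at $t=0$. For $1\le t\le h$, take $a=\ell t/(2h)$ and $1-1/p=a/\ell$. Then
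$$W_t(\phi)\le\frac{(\ell-a)_t}{(a)_t}\|\phi\|_p^2\le\Big(\frac{2h}{t}\Big)^te^t\le\frac{(6h)_t}{t!}.$$
The first step is Lemma 2.6. The second uses $\frac{\ell-a+j}{a+j}\le\frac\ell a$ for $j\ge0$, together with $\|\phi\|_p\le e^{h(1-1/p)}=e^{t/2}$. The last uses $2e<6$ and $t!\le t^t$.

For $t>h$, the quantity $(6h)_t/t!$ is increasing in $t$, so
$$W_t(\phi)\le\|\phi\|_2^2\le e^h\le\frac{(6h)_h}{h!}\le\frac{(6h)_t}{t!}.$$

**Step 2: hypercontractivity.** Now define $p$ by $1-1/p=6h/\ell$. For $f\in L^2$,
$$\|T_\phi f\|_2^2\le\sum_t\frac{(6h)_t}{(\ell)_t}W_t(f)\le\sum_t\frac{(6h)_t}{(\ell-6h)_t}W_t(f)\le\|f\|_p^2,$$
where the first step uses Lemma 2.5, Eq. (7) and $\dim\mathcal H_t\ge(\ell)_t/t!$, and the last is Lemma 2.6 with $a=6h$.

**Step 3: from norms to entropy.** This passage is classical; see [AG76]. The positive operator $T_\phi$ is a contraction from $L^1$ to $L^1$ and from $L^p$ to $L^2$. For $0<\vartheta<1$, Riesz–Thorin interpolation gives $\|T_\phi\psi\|_{q_\vartheta}\le\|\psi\|_{p_\vartheta}$, where
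$$1-1/q_\vartheta=\vartheta/2,\qquad 1-1/p_\vartheta=6h\vartheta/\ell .$$
A bounded probability density $f$ satisfies $\log\|f\|_q=(1-1/q)(\mathrm{KL}(f)+o(1))$ as $q\downarrow1$. Taking logarithms, dividing by $\vartheta$ and letting $\vartheta\downarrow0$ proves Eq. (6) for bounded $\psi$. For general $\psi$, apply this to the normalization of $\min\{\psi,L\}$, let $L\to\infty$, and use Fatou's lemma.

**Step 4: general $\phi$.** Draw $w$ from $\phi$. Let $Y:=\max\{1,\lceil\log\phi(w)\rceil\}$ and $\pi_j:=\Pr[Y=j]$. The density $\phi_j$ of $w$ given $Y=j$ is at most $e^{h_j}$, where $h_j:=j+\lceil\log(1/\pi_j)\rceil$.

Comparing $(\pi_j)$ with the distribution $(2^{-j})_{j\ge1}$ gives $\sum_j\pi_j\log(1/\pi_j)\le\mathbb E[Y]$. Since $x\log x\ge-1/e$, we also have $\mathbb E[Y]\le\mathrm{KL}(\phi)+1+1/e$. Thus
$$\sum_j\pi_jh_j\le2\,\mathbb E[Y]+1\le2\,\mathrm{KL}(\phi)+4 .$$
As $T_\phi\psi=\sum_j\pi_jT_{\phi_j}\psi$, convexity of $\mathrm{KL}$ and Eq. (6) finish the proof. ∎

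In the next two statements, $\mathbb E_R\,\mathrm{KL}(\cdot)$ means that we compute $\mathrm{KL}$ with $R$ fixed and then average over uniform $R$.

**Lemma 4.2 (One rotation).** *Let $O\in SO(r)$ and $u\in\mathbb S^{r-1}$ be independent, with finite $\mathrm{KL}$. Then*
$$\mathbb E_R\,\mathrm{KL}(ORu)\le\frac{72\,(\mathrm{KL}(O)+r)}{r^2}\cdot\mathrm{KL}(u).$$

*Proof.* Apply Lemma 2.7 to $O^\top Q$ for fixed $Q\in SO(r)$, and average over $Q$. This gives
$$\int\mathrm{KL}(O^\top v)\,dv\le2\,\mathrm{KL}(O)/r. \tag{8}$$
In particular, $O^\top v$ has a density $\phi_v$ for almost every $v$.

Let $\psi$ be the density of $u$. For fixed $R$, the density of $ORu$ at $v$ is $\mathbb E_O[\psi(R^\top O^\top v)]=(T_{\phi_v}\psi)(R)$. Therefore
$$\mathbb E_R\,\mathrm{KL}(ORu)=\int\mathrm{KL}(T_{\phi_v}\psi)\,dv\le\frac{48\,(\mathrm{KL}(O)/r+1)}{r-1}\,\mathrm{KL}(u),$$
where the first step is Fubini's theorem and the second uses Lemma 4.1 and Eq. (8). Finally, $r-1\ge2r/3$. ∎

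### 4.2 A chain of rotations

**Corollary 4.3.** *Let $O_1,\dots,O_k\in SO(r)$ be independent, with $\sum_j\mathrm{KL}(O_j)\le kN$. For $R=(R_1,\dots,R_{k-1})$,*
$$\frac1r\sum_{i=1}^r\mathbb E_R\,\mathrm{KL}(O_kR_{k-1}O_{k-1}\cdots R_1O_1e_i)\le r\Big(\frac{72(N+r)}{r^2}\Big)^k .$$

*Proof.* By Lemma 2.7, the average of $\mathrm{KL}(O_1e_i)$ is at most $2\,\mathrm{KL}(O_1)/r$. Applying Lemma 4.2 to each later factor bounds the left side by
$$r\prod_{j=1}^k\frac{72(\mathrm{KL}(O_j)+r)}{r^2}.$$
The AM–GM inequality gives the claim. ∎

**Theorem 4.4 (Information lower bound).** *There are absolute constants $c,r_0>0$ such that the following holds for $k\ge2$ and $r\ge r_0$. Let $O=(O_1,\dots,O_k)$ and $R=(R_1,\dots,R_{k-1})$ consist of independent uniform rotations. Let $u$ be independent of them and uniform on $\{\pm e_1,\dots,\pm e_r\}$, and set*
$$v:=O_kR_{k-1}O_{k-1}\cdots R_1O_1u .$$
*Let $M$ be a random variable such that $(O,M)$ is independent of $(R,u)$, and $O_1,\dots,O_k$ are conditionally independent given $M$. Let $\widehat u$ be a function of $(M,R,v)$.*

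1. *If $\Pr[\|\widehat u-u\|_\infty<1]\ge0.89$, then $I(O;M)\ge c\,k\,r^{2-1/k}$.*
2. *If $\Pr[\|\widehat u-u\|_\infty<1/2]\ge0.89$, then $I(O;M)\ge c\,k\,r^{2-1/k}\log^{1/k}r$.*

*Proof.* Assume $I(O;M)<\infty$, and put $N:=20\,I(O;M)/k$. Consider the sum $\sum_j\mathrm{KL}(O_j)$ computed conditionally on $M$. By conditional independence, its expectation is $I(O;M)$, so it exceeds $kN$ with probability at most $0.05$. Hence there is a value of $M$ for which this sum is at most $kN$ and the conditional success probability is at least $0.8$. We condition on this value.

Let $P$ be the law of $(R,u,v)$. Let $Q$ be the law obtained by replacing $v$ with an independent uniform unit vector. The relative entropy of $P$ with respect to $Q$ is the left side of Corollary 4.3, because the sign of $u$ does not affect $\mathrm{KL}$.

Under $Q$, the vectors $\widehat u$ and $u$ are independent. In Part 1, no $\widehat u$ succeeds for both $e_i$ and $-e_i$, so the success probability under $Q$ is at most $p_0=1/2$. In Part 2, each $\widehat u$ succeeds for at most one $u$, so it is at most $p_0=1/(2r)$. Part 3 of Lemma 2.4 gives
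$$r\Big(\frac{72(N+r)}{r^2}\Big)^k\ge0.06\log(1/p_0).$$
Since $k\ge2$, this implies
$$N+r\ge\tfrac1{300}\,r^{2-1/k}\log^{1/k}(1/p_0).$$
For large $r_0$, the right side is at least $2r$, and both parts follow. ∎

## 5 The hard regression instance

We need a bidiagonal matrix whose inverse has a large corner entry. The following one matches the error in Lemma 3.1 exactly.

**Lemma 5.1.** *For $\kappa>1$ and $k\ge2$, there is an upper bidiagonal $B\in\mathbb R^{k\times k}$ with singular values in $[1/\kappa,1]$ and $(B^{-1})_{1,k}=\kappa\mathcal E_{k-1}$.*

*Proof.* Let $\omega_1=\omega_k=\sqrt2$, and let $\omega_j=1$ otherwise. For $\varepsilon\in\{\pm1\}$, define $B_\varepsilon$ by
$$(B_\varepsilon)_{j,j}=\begin{cases}\kappa^{-1/2}&j\in\{1,k\},\\c_+&1<j<k,\end{cases}\qquad (B_\varepsilon)_{j,j+1}=\varepsilon c_-\omega_j\omega_{j+1}.$$
The two matrices are conjugate by a diagonal matrix of alternating signs, so they have the same singular values.

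Put $\lambda:=c_++\varepsilon c_-$. Define a positive vector $x$ by $x_1=1/(\lambda\sqrt{2\kappa})$ and $x_j=1/\omega_j$ for $j\ge2$. Let $y$ be $x$ in reverse order. Using $1/(\kappa\lambda)=c_+-\varepsilon c_-$, we get
$$\begin{aligned}(B_\varepsilon x)_1&=\frac{c_+-\varepsilon c_-}{\sqrt2}+\sqrt2\,\varepsilon c_-=\frac{\lambda}{\sqrt2},\\ (B_\varepsilon x)_j&=\lambda\qquad(1<j<k),\\ (B_\varepsilon x)_k&=\frac1{\sqrt{2\kappa}} .\end{aligned}$$
Thus $B_\varepsilon x=\lambda y$. Reversing the rows and columns of $B_\varepsilon$ gives its transpose, so $B_\varepsilon^\top y=\lambda x$. Hence $B_\varepsilon^\top B_\varepsilon x=\lambda^2x$.

For an entrywise nonnegative matrix, the eigenvalue of a positive eigenvector is the spectral radius. Both $B_{+1}$ and $B_{-1}^{-1}$ are entrywise nonnegative. Applying this fact to $B_{+1}^\top B_{+1}$ and $(B_{-1}^\top B_{-1})^{-1}$ gives $\|B_{+1}\|=1$ and $\|B_{-1}^{-1}\|=\kappa$.

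Take $B:=B_{-1}$. Back substitution gives
$$(B^{-1})_{1,k}=\frac{2c_-^{k-1}}{c_+^{k-2}/\kappa}=(\kappa+1)\rho^{k-1}=\kappa\mathcal E_{k-1}.\qquad∎$$

**Lemma 5.2.** *Let $B\in\mathbb R^{k\times k}$ be invertible and upper bidiagonal, and let $O,R,u,v$ be as in Theorem 4.4. Define*
$$A_0:=\begin{bmatrix}B_{1,1}O_1&B_{1,2}R_1^\top&&\\&B_{2,2}O_2&\ddots&\\&&\ddots&B_{k-1,k}R_{k-1}^\top\\&&&B_{k,k}O_k\end{bmatrix},\qquad b_0:=\begin{bmatrix}0\\\vdots\\0\\v\end{bmatrix}.$$
*Then $A_0$ has the same singular values as $B\otimes I_r$, and the first block of $A_0^{-1}b_0$ is $(B^{-1})_{1,k}\,u$.*

*Proof.* Set $U_1:=I$, $V_j:=O_jU_j$ and $U_{j+1}:=R_jV_j$. Then $V_jU_j^\top=O_j$ and $V_jU_{j+1}^\top=R_j^\top$, so
$$A_0=\mathrm{diag}(V_1,\dots,V_k)\,(B\otimes I_r)\,\mathrm{diag}(U_1,\dots,U_k)^\top .$$
Both claims follow, since the outer factors are orthogonal and $v=V_ku$. ∎

## 6 Putting the pieces together

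*Proof of Theorem 1.1.* Part 1 follows from Theorems 3.4 and 3.5. The decoders perform $O(k)$ matrix–vector products with blocks of $SA$, which takes $O(md)$ time.

**Setup for Parts 2 and 3.** We leave some room to perturb the hard instance. For small $\zeta>0$, let $\kappa_0:=(1-\zeta)/(1/\kappa+\zeta)$. Let $B$ be $1-\zeta$ times the matrix of Lemma 5.1 for $\kappa_0$. Its singular values lie in $[1/\kappa+\zeta,1-\zeta]$, and $\theta:=(B^{-1})_{1,k}$ tends to $\kappa\mathcal E_{k-1}$ as $\zeta\to0$.

Take $r=\lfloor d/k\rfloor$ and form $(A_0,b_0)$ as in Lemma 5.2. Pad $A_0$ to size $d\times d$ with a diagonal block $(1-\zeta)I$, and pad $b_0$ with zeros. If $n>d$, the remaining rows of the input are zero and play no role.

Suppose $\|A-A_0\|\le\zeta$ and $\|b-b_0\|_2\le\zeta$. Then $(A,b)$ is a valid input, and $\|A^{-1}b-A_0^{-1}b_0\|_2\le2\kappa^2\zeta$. Let $\widehat u$ consist of the first $r$ coordinates of $x'/\theta$. Whenever Eq. (2) holds,
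$$\|\widehat u-u\|_\infty\le\frac{\eta\kappa(1+\zeta)+2\kappa^2\zeta}{\theta}. \tag{9}$$
The right side tends to $\eta/\mathcal E_{k-1}$ as $\zeta\to0$. Fix $\zeta=\zeta(\kappa,\eta)$ so that it is below $1$, and below $1/2$ if $\eta<\mathcal E_{k-1}/2$.

In each model, we now construct a variable $M$ that satisfies the hypotheses of Theorem 4.4 and has $I(O;M)=O(ks)$. That theorem then gives $s=\Omega(d\,m_*)$.

**Linear sketches.** Let $b=b_0$. Obtain $A$ from $A_0$ by replacing each $O_j$ with $O_j+\tau G_j$. Here $\tau=\zeta/3$, and the $G_j$ are independent matrices with $\mathcal N(0,1/r)$ entries. By Part 1 of Lemma 2.4, $\|A-A_0\|\le\zeta$ except with probability $ke^{-r/2}$. For large $d$, we can therefore fix the algorithm's randomness so that Eq. (9) holds with probability at least $0.89$.

Restrict the $s$ functionals to the $j$-th diagonal block. Let $P_j$ be the orthogonal projection of $\mathbb R^{r\times r}$ onto the span of these restrictions, so that $P_j$ has rank at most $s$. Put
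$$M_j:=P_j(O_j+\tau G_j),\qquad M:=(M_1,\dots,M_k).$$
The measurements are determined by $(M,R)$, so $\widehat u$ is a function of $(M,R,v)$. The pairs $(O_j,M_j)$ are independent of each other and of $(R,u)$, which gives the required conditional independence.

The entries of $O_j$ are centered and uncorrelated, with variance $1/r$. Part 2 of Lemma 2.4 therefore gives
$$I(O;M)=\sum_{j=1}^kI(O_j;M_j)\le\frac{ks}{2}\log(1+\tau^{-2})=O(ks).$$
A sketch $(SA,Sb)$ with $m$ rows is a special case with $s=md$. This proves Part 2.

**Streaming algorithms.** Obtain $(A,b)$ by rounding the entries of $(A_0,b_0)$ to the nearest multiples of $d^{-2}$. Both perturbations have norm at most $1/d$, which is at most $\zeta$ for large $d$. Present the $k$ diagonal blocks first, one after another, and then all remaining entries. Fix the algorithm's randomness so that Eq. (9) holds with probability at least $0.9$.

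Let $M_j$ be the memory state after the $j$-th diagonal block, and let $M:=(M_1,\dots,M_k)$. Each $M_j$ is a function of $M_{j-1}$ and $O_j$. Fixing $M$ therefore restricts $(O_1,\dots,O_k)$ to a product set, which preserves their independence. The output is a function of $(M,R,v)$, and $I(O;M)\le ks\log2$. This proves Part 3. ∎

**Remark 6.1 (Growing condition number).** The constants in Theorem 4.4 are absolute, so $k$ may grow with $d$. Take $\kappa=\log d$, $k=\lceil\log d\rceil$, $\eta=0.1$ and $\zeta=1/d$. Then $\theta/\kappa\to e^{-2}$, and the right side of Eq. (9) tends to $0.1e^2<1$. The streaming argument gives $s=\Omega(d^2/\log^2d)$. A logarithmic condition number thus already rules out any polynomial saving over storing $A^\top A$.

## 7 Conclusion

For well-conditioned regression, an $\ell_\infty$ guarantee relative to $\|b\|_2$ does not require a subspace embedding. Independent coordinate-wise embeddings with about $d^{1-1/k}$ rows come arbitrarily close to the accuracy $\mathcal E_k$ of the best polynomial with $k$ terms. No linear sketch is smaller by more than a constant factor, and no one-pass algorithm saves more than the word size.

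We have not determined the row count at the isolated values $\eta=\mathcal E_k$. When $\kappa<3$, our bounds at $\eta=\mathcal E_{k-1}/2$ also differ by a factor of $\log^{1/k}d$. Finally, the streaming lower bound uses an adversarial order of entries, and streams that deliver whole rows may be easier.

## Appendix

**Roadmap.** Appendix A verifies the OCE parameters. Appendix B proves the entropy inequality for columns. Both results are known.

### A Proof of Lemma 2.3

Let $g,h$ be unit vectors. For both sketches, $g^\top S^\top Sh$ is an average of $m$ terms $\langle z,g\rangle\langle z,h\rangle$, where each $z$ is marginally uniform on $\{\pm1\}^n$. Each term has mean $g^\top h$ and variance $\sum_{i<j}(g_ih_j+g_jh_i)^2\le2$.

For a sign matrix, the terms are independent, so $\alpha=2$. They are sub-exponential with constant norm, and Bernstein's inequality gives the tail bound.

For an SRHT, the terms are independent given $D$, with conditional mean $g^\top h$. They are therefore uncorrelated, and again $\alpha=2$. By Hoeffding's inequality, with probability at least $1-\delta/2$, both $\|HDg\|_\infty$ and $\|HDh\|_\infty$ are at most $\sqrt{2\log(8n/\delta)}$. For such $D$, every term has absolute value at most $2\log(8n/\delta)$. A second application of Hoeffding's inequality gives $\beta=O(\log^{1.5}(n/\delta))$. ∎

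### B Proof of Lemma 2.7

Assume $O$ has a density $f$ with $\mathrm{KL}(f)<\infty$. For smooth positive $g$ on $SO(r)$, define
$$L_{ij}g(O):=\frac{d}{ds}\Big|_{s=0}g\big(Oe^{s(e_ie_j^\top-e_je_i^\top)}\big),\qquad \mathcal I_i(g):=\sum_{j\ne i}\int\frac{(L_{ij}g)^2}{g}.$$
The operator $\Delta=\sum_{i<j}L_{ij}^2$ is the bi-invariant Laplacian. De Bruijn's identity reads
$$\mathrm{KL}(f)=\frac12\sum_i\int_0^\infty\mathcal I_i(e^{t\Delta}f)\,dt .$$

Let $f_i(O)$ be the average of $f(OK)$ over rotations $K$ that fix $e_i$. Then $\mathrm{KL}(f_i)=\mathrm{KL}(Oe_i)$. This averaging commutes with $e^{t\Delta}$, and $L_{jl}$ annihilates $e^{t\Delta}f_i$ whenever $j,l\ne i$. Hence
$$\mathrm{KL}(Oe_i)=\int_0^\infty\mathcal I_i(e^{t\Delta}f_i)\,dt\le\int_0^\infty\mathcal I_i(e^{t\Delta}f)\,dt,$$
where the first step is de Bruijn's identity for $f_i$, and the second holds because $\mathcal I_i$ is convex and invariant under right translation by each such $K$. Summing over $i$ proves the lemma. ∎

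## References

[AG76] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

[BCLM11] F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011.

[Bec93] W. Beckner. Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality. *Annals of Mathematics*, 1993.

[CLL04] E. Carlen, E. Lieb and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *Journal of Geometric Analysis*, 2004.

[CT06] T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[CW09] K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[DS01] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

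[EKLM24] D. Ellis, G. Kindler, N. Lifshitz and D. Minzer. Product mixing in compact Lie groups. *STOC*, 2024.

[KR11] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

[KV18] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018. arXiv:1805.01626.

[Lie83] E. Lieb. Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. *Annals of Mathematics*, 1983.

[LNW14] Y. Li, H. Nguyen and D. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

[Lu26] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.

[LW16] Y. Li and D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.

[Pri07] I. Privalov. Approximation of $1/x$ by polynomials on $[-1,-a]\cup[a,1]$. *Mathematical Notes*, 2007.

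[PSW17] E. Price, Z. Song and D. Woodruff. Fast regression with an $\ell_\infty$ guarantee. *ICALP*, 2017. arXiv:1705.10723.

[SNW+25] C. Sünderhauf, Z. Németh, A. Walayat, A. Patterson and B. Berntson. Matrix inversion polynomials for the quantum singular value transformation. Preprint, 2025.

[SY21] Z. Song and Z. Yu. Oblivious sketching-based central path method for linear programming. *ICML*, 2021.

[SYYZ23] Z. Song, M. Ye, J. Yin and L. Zhang. A nearly-optimal bound for fast regression with $\ell_\infty$ guarantee. *ICML*, 2023. arXiv:2302.00248.

[VY11] E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.
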